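# Planar Field Integrators: Exact Integration on Planar Graphs with Optimal Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *Planar Field Integrators* (PFIs), which carry fast exact field integration from trees to planar graphs without distorting the shortest-path metric. For an unweighted planar graph on $n$ vertices and any fixed $\varepsilon>0$, a PFI is built in $O(n^{4/3+\varepsilon})$ time. Within the same bound it integrates any field against an exponential or polynomial kernel. This gives exact geodesic Sinkhorn iterations, and it improves the $\tilde O(n^{5/3})$ bound for the Wiener index of these graphs. The exponent is optimal in two senses: integrators of this kind can require size $\Omega(n^{4/3}/\log^2 n)$, and any algorithm with a smaller exponent yields subcubic Boolean matrix multiplication. For a completely arbitrary kernel we obtain the truly subquadratic bound $O(n^{23/12+\varepsilon})$.

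## 1 Introduction and Related Work

Let $G=(V,E)$ be an undirected graph with shortest-path metric $d$, let $x$ be a field on its vertices, and let $f$ be a function of one variable. *Graph field integration* (GFI) asks for
$$y_v=\sum_{u\in V}f(d(u,v))\,x_u\qquad\text{for all }v\in V.\tag{1}$$
Direct evaluation takes quadratic time. Two such products make up a Sinkhorn iteration for geodesic optimal transport, and the same sum underlies kernel methods on meshes and topological masking in Transformers. With $f(d)=d$ and $x\equiv1$ it gives all closeness centralities and the Wiener index, the sum of all distances.

Near-linear exact algorithms are known for tree-like graphs. Choromanski et al. (2022) integrate any kernel on an unweighted tree in $O(n\log^2n)$ time. Later work covers bounded connected treewidth and, for special kernels, weighted trees (Choromanski et al., 2023; 2024). Roy et al. (2026), our starting point, choose adaptively between two kinds of separators and reach $O(n\log n)$ on several families of trees.

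On meshes, these methods change the metric. Roy et al. use a spanning tree and report mean relative kernel errors between $0.57$ and $0.68$. GenusSink (Choromanski et al., 2026) is also approximate, unless the treewidth is very small. Sampling (Cohen and Kaplan, 2007) handles decreasing kernels and nonnegative fields on any graph, at a cost polynomial in the inverse accuracy. This leaves open the cost of *exact* GFI on the most basic mesh graphs, the planar ones.

A separate literature treats special cases. Cabello (2019) computed the planar Wiener index and diameter in $\tilde O(n^{11/6})$ time, and Gawrychowski et al. (2021) improved both to $\tilde O(n^{5/3})$. For the diameter, Fredslund-Hansen et al. (2026) obtained $\tilde O(n^{8/5})$ in unweighted graphs. Zheng and Prigan (2026) then obtained $\tilde O(n^{3/2})$, which is the number of vertex–separator pairs. Their method computes maxima and not sums, and they list the Wiener index as an open problem.

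We show that the exponent for unweighted planar graphs is $4/3$ (Theorems 1 and 2). The algorithm cuts the graph either along few edges or along a short cycle. Each kind of cut has its own exact integrator, and an adaptive recursion ensures that no cut mixes the two. Combining thin layers with fundamental cycles goes back to Lipton and Tarjan (1979), and Abboud et al. (2018) used it to compress planar metrics. Integration is more demanding than compression, because every pair must be counted exactly once.

We also give what is, to our knowledge, the first truly subquadratic exact algorithm for arbitrary kernels on these graphs (Theorem 3).

## 2 PFI Algorithm

The input is a connected planar graph with positive integer edge lengths of total length $n$. In the unweighted case $n=\Theta(|V|)$. Fields are scalar, since channels can be treated separately. Algorithms are randomized and succeed with high probability (w.h.p.). The notation $\tilde O$ hides powers of $\log n$, and all hidden constants may depend on $\varepsilon$.

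Section 2.1 defines the object we build. Sections 2.2 and 2.3 treat the two kinds of cuts, Section 2.4 combines them, and Section 2.5 gives the lower bounds. Proofs are deferred to Appendix A.

### 2.1 Distance Networks

**Definition 1.** A *distance network* for $\Pi\subseteq V\times V$ is a directed acyclic graph with arc lengths, having one source node (input) and one sink node (output) per vertex. If $(u,v)\in\Pi$, there is exactly one path from input $u$ to output $v$, and its length is $d(u,v)$. Otherwise there is no such path. The *size* is the number of arcs. A PFI is a distance network for $V\times V$.

A PFI evaluates (1) for $f(d)=\lambda^d$ in one pass: multiply by $\lambda^\ell$ along an arc of length $\ell$, and add at the nodes. Networks for disjoint sets of pairs can be united. A network can also be reversed, or restricted to some inputs and outputs. To *resolve* a set of pairs is to build a network for it.

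We normalize $G$ first. Double all lengths, subdivide into unit edges, and replace each vertex of degree above three by a balanced binary tree of zero-length edges. Now $G$ has $O(n)$ vertices, degree at most three and lengths in $\{0,1\}$. It is *even*, meaning that every cycle has even length. A simple path of length $\ell$ has $\tilde O(\ell+1)$ edges.

We also build an exact distance oracle for $G$ in $\tilde O(n^{4/3})$ time (Boneh et al., 2025). Let $k(U)$ denote the number of edges leaving a vertex set $U$.

### 2.2 Interactions Across Few Edges

**Proposition 1 (Thin cuts).** Let $C_1,\dots,C_m$ be disjoint connected vertex sets avoiding a vertex $o$. Let $X_i$ lie in the component of $G-C_i$ that contains $o$. All products $X_i\times C_i$ can be resolved in total time
$$\tilde O\Big(n+\sum_i k(C_i)\,(|X_i|+|C_i|)\Big).$$

As in Cabello (2019), each source induces a Voronoi diagram on $C_i$. Preparing all bisectors would cost $k(C_i)^2|C_i|$. We show that, with random tie-breaking, each edge lies on only $\tilde O(k(C_i))$ of the bisector portions that are ever used, and we build just those.

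**Corollary 1.**

(a) Given disjoint connected sets $C_i$ with union $U$, the pairs lying in different sets can be resolved in time $\tilde O(n+|U|\sum_ik(C_i))$.

(b) Given any disjoint sets $U_i$, all products $U_i\times U_i$ can be resolved in time $\tilde O\big(n+\sum_i|U_i|(k(U_i)+\sqrt{|U_i|})\big)$.

### 2.3 Interactions Across a Short Cycle

**Proposition 2 (Two faces).** Let $A$ and $B$ be connected even plane graphs of size $O(n)$ with nonnegative integer lengths. Suppose each has a facial walk of length $K=O(n)$, with positions $s_0,\dots,s_{K-1}$ marked at unit spacing. Let $T_A\subseteq A$ and $T_B\subseteq B$ be trees with lengths in $\{0,1\}$ and diameter at most $\Delta$, where $\Delta\ge1$. A network for $T_A\times T_B$ with path lengths
$$\min_i\big(d_A(u,s_i)+d_B(s_i,v)\big)\tag{2}$$
can be built in time $\tilde O(n+n^{\varepsilon}K\Delta)$.

The construction is an exact analogue of the butterfly algorithm (Michielssen and Boag, 1996). As the targets are divided into smaller groups, more sources become indistinguishable and are merged. The analysis uses the link between facial distance patterns and weakly separated sets (Li and Parter, 2019; Fredslund-Hansen et al., 2026).

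Formula (2) allows only one crossing of the cycle. This suffices in two situations.

**Corollary 2 (Short cycles).** In a connected even plane graph of size $O(n)$ with nonnegative integer lengths, let $\Gamma$ be a simple cycle of length $K=O(n)$. Let $T_A$ and $T_B$ be trees as above, lying on opposite closed sides of $\Gamma$. Suppose that either

(i) $\Gamma$ consists of two shortest paths and an edge, or

(ii) $d(T_A,T_B)>\Delta$.

Then $T_A\times T_B$ can be resolved in time $\tilde O(n+n^\varepsilon K\Delta)$.

### 2.4 Adaptive Decomposition: Runtime Bound

Set $W=n^{1/3}$. For a large constant $J$, let $g=W^{1/J}$ and $\Delta_j=W^2/g^j$ for $0\le j\le J$. Ball growing (Awerbuch, 1985) gives nested partitions of $V$ into connected *clusters*. At level $j$ the clusters have internal diameter at most $\Delta_j$, and $\tilde O(n/\Delta_j)$ edges are *cut*.

Pairs in different level-0 clusters are resolved by Corollary 1(a). For each level-0 cluster with more than $W^2$ vertices, let its *host* $G_0$ be induced by the ball of radius $2W^2$ around one of its vertices. The host preserves distances within the cluster. Triangulate it with artificial edges of length $\Theta(W^2)$, longer than its diameter and chosen so that it stays even.

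**Lemma 1 (Splitting along a skeleton).** Let $W\le\delta\le W^2$. Let a *skeleton* consist of $O(1)$ shortest paths of $G_0$ of total length $L$, and let $U$ lie within distance $O(\delta)$ of it. In $\tilde O(n)$ time per piece, $U$ can be partitioned into $O(1+|U|/(W\delta)+L/\delta)$ *pieces* with these properties.

(a) Each piece has at most $W\delta$ vertices and is covered by $O(1)$ trees of original edges, its *chunks*, each of diameter $O(\delta)$.

(b) For each piece $R$, some $O(1)$ shortest paths touch every edge between $R$ and $U\setminus R$.

(c) Any two chunks of different pieces lie on opposite closed sides of a cycle of length $O(W^2)$. If the skeleton is one vertex, this cycle consists of two shortest paths and an edge.

We assign each vertex of a piece to just one of its chunks.

A *level-$j$ task* asks to resolve a product $X\times Y$ inside one level-0 cluster. It comes with $O(1)$ shortest paths of the host, called *walls*. With $U=X\cup Y$, we maintain two invariants.

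- **(I1)** $|U|\le W\Delta_j$, and $U$ is covered by $O(1)$ balls of radius $O(\Delta_j)$.
- **(I2)** Every edge of $G$ that leaves $X$ or leaves $Y$ is cut at level $j$ or touches a wall.

Each level-0 cluster $C$ with $|C|>W^2$ gives a task $C\times C$ without walls. Smaller level-0 clusters and level-$J$ tasks are resolved by Corollary 1(b).

For a task of level $j<J$, put $\delta=\Delta_{j+1}$ and consider the level-$(j+1)$ clusters meeting $U$. Such a cluster is *free* if it avoids the walls, and *pinned* otherwise. By (I2), a free cluster is contained in $X$ or disjoint from it, and likewise for $Y$.

By (I1), pinned clusters meet the walls within $O(1)$ subpaths of length $O(\Delta_j)$. These form the *wall skeleton*. Cut each subpath into segments of length $\lceil\delta\rceil$, the last possibly shorter, and assign each pinned cluster to a segment that it meets. The clusters assigned to one segment form a *block*, so there are $O(g)$ blocks.

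Let $c\delta$ be the chunk diameter bound of Lemma 1 for the wall skeleton. Two blocks, possibly equal, are *close* if their distance is at most $3c\delta$, and *far* otherwise. The pairs of $X\times Y$ fall into four classes.

1. **Different clusters, at least one free.** If both are free, use Corollary 1(a). Otherwise apply Proposition 1 to the free clusters once per wall, with $o$ on that wall. The sources are the vertices of $U$ in the blocks of that wall.
2. **The same free cluster $C$.** If $|C|\le W^2$, use Corollary 1(b). If $W^2<|C|\le W\delta$, create the task $C\times C$ without walls. Otherwise apply Lemma 1 to $C$ with one of its vertices as the skeleton. Resolve pairs in different pieces by Corollary 2(i), and create a task $R\times R$ for each piece $R$.
3. **Close blocks $b,b'$.** Apply Lemma 1 to $(X\cap b)\cup(Y\cap b')$ with one of its vertices as the skeleton. Resolve pairs in different pieces by Corollary 2(i). For each piece $R$, create the task $(X\cap b\cap R)\times(Y\cap b'\cap R)$.
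4. **Far blocks $b,b'$.** Apply Lemma 1 once to all pinned vertices of $U$, with the wall skeleton. Chunks meeting far blocks are at distance more than $c\delta$, so Corollary 2(ii) resolves pairs in different pieces. For each piece $R$, create the nonempty tasks $(X\cap b\cap R)\times(Y\cap b'\cap R)$.

New tasks have level $j+1$. A task made from a piece keeps the old walls and adds the paths of Lemma 1(b).

> **Theorem 1 (Exact planar integration).** For every fixed $\varepsilon>0$, a PFI of size $O(n^{4/3+\varepsilon})$ with nonnegative integer arc lengths can be built in $O(n^{4/3+\varepsilon})$ time.

### 2.5 Optimality of the Exponent

> **Theorem 2 (Lower bounds).**
>
> (a) For infinitely many $n$, there is an unweighted planar graph on $n$ vertices for which every PFI has size $\Omega(n^{4/3}/\log^2n)$.
>
> (b) Multiplying a $k\times k$ by a $k\times k^2$ zero-one matrix reduces in linear time to one instance of (1), with $f(d)=d$, on an unweighted planar graph with $O(k^3)$ vertices. Counting triangles in a tripartite graph with parts of sizes $k,k,k^2$ reduces to $O(1)$ Wiener indices of such graphs.

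Any algorithm for (1) running in $O(n^{4/3-\eta})$ time therefore multiplies $N\times N$ Boolean matrices in $O(N^{3-3\eta/2})$ time: take $N=k^2$ and use $k^2$ calls. Under the combinatorial Boolean matrix multiplication conjecture, $4/3$ is optimal among combinatorial algorithms, a class that includes ours. The same holds for the Wiener index, since subcubic triangle detection gives subcubic Boolean products (Vassilevska Williams and Williams, 2018).

## 3 Applications

### 3.1 Geodesic Sinkhorn and Smooth Kernels

The Sinkhorn kernel $e^{-d/\sigma}$ is a single exponential. Each iteration thus takes $O(n^{4/3+\varepsilon})$ operations and produces exactly the iterates of the dense algorithm. The kernel products only add and multiply nonnegative numbers, and one PFI serves every $\sigma$. For a genus-zero mesh with $N$ vertices and edge lengths quantized to $\{1,\dots,L\}$, we have $n=O(NL)$.

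A sum of $r$ exponentials takes $r$ passes. For example, $1/(1+d)$ is approximated with relative error $\eta$ on $[0,n]$ by $O(\log^2(n/\eta))$ exponentials (Beylkin and Monzón, 2010).

### 3.2 Distance Sums

For $f(d)=d^r\lambda^d$ with fixed $r$, propagate the values for all exponents $0,\dots,r$, applying the binomial theorem along each arc. In particular, distance-matrix–vector products, all closeness centralities and the Wiener index take $O(n^{4/3+\varepsilon})$ time. A longest-path pass through the PFI also gives all eccentricities.

### 3.3 Arbitrary Kernels

> **Theorem 3.** For any kernel $f$ given by a table of values, (1) can be evaluated exactly with $O(n^{23/12+\varepsilon})$ operations over $\mathbb C$, including preprocessing.

## 4 Conclusion

Exact field integration on unweighted planar graphs has exponent $4/3$ for exponential and polynomial kernels, in the sense of Theorems 1 and 2. It is truly subquadratic for every kernel. The results are asymptotic, and we have not implemented the algorithm. They do not cover real edge lengths or positive genus, and we do not claim that $23/12$ is optimal.

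## References

- A. Abboud, S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. FOCS 2016.
- A. Abboud, P. Gawrychowski, S. Mozes, O. Weimann. Near-optimal compression for the planar graph metric. SODA 2018.
- B. Awerbuch. Complexity of network synchronization. JACM, 1985.
- G. Beylkin, L. Monzón. Approximation by exponential sums revisited. ACHA, 2010.
- I. Boneh, S. Golan, S. Mozes, D. Prigan, O. Weimann. Faster construction of a planar distance oracle with $\tilde O(1)$ query time. arXiv:2503.18425, 2025.
- S. Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. ACM TALG, 2019.
- H.-C. Chang, T. Ophelders. Planar emulators for Monge matrices. CCCG 2020.
- K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs. ICML 2022.
- K. Choromanski et al. Efficient graph field integrators meet point clouds. ICML 2023.
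- K. Choromanski et al. Fast tree-field integrators. NeurIPS 2024.
- K. Choromanski, D. Long, A. Parashar, D. Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. DCG, 1989.
- E. Cohen, H. Kaplan. Spatially-decaying aggregation over a network. JCSS, 2007.
- G. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. SICOMP, 1997.
- V. Fredslund-Hansen, S. Mozes, O. Weimann. A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187, 2026.
- C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. J. Algorithms, 2004.
- P. Gawrychowski, S. Mozes, O. Weimann, C. Wulff-Nilsen. Better tradeoffs for exact distance oracles in planar graphs. SODA 2018.
- P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, O. Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. SICOMP, 2021.
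- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.
- P. Klein. Multiple-source shortest paths in planar graphs. SODA 2005.
- J. Li, M. Parter. Planar diameter via metric compression. STOC 2019.
- R. Lipton, R. Tarjan. A separator theorem for planar graphs. SIAM J. Appl. Math., 1979.
- E. Michielssen, A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. IEEE Trans. Antennas Propag., 1996.
- S. Mozes, N. Wallheimer, O. Weimann. Improved compression of the Okamura–Seymour metric. ISAAC 2022.
- S. Oh, A. Postnikov, D. Speyer. Weak separation and plabic graphs. Proc. LMS, 2015.
- J. Reif. Minimum $s$-$t$ cut of a planar undirected network in $O(n\log^2n)$ time. SICOMP, 1983.
- M. Roy, S. Samal, I. Zelich, K. Choromanski. Structure-adaptive tree field integrators. arXiv:2609.34025, 2026.
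- V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. JACM, 2018.
- D. W. Zheng, D. Prigan. Faster planar diameter using pseudoline envelopes. arXiv:2611.05019, 2026.

## A Algorithmic Details and Deferred Proofs

We prove expected time bounds, conditioned on events that hold w.h.p. Restarting slow runs gives the stated guarantees.

### A.1 Results Used

Graphs in this list are undirected and planar, with $N$ vertices and nonnegative lengths.

**(R1)** (Klein, 2005; Gawrychowski et al., 2018.) As the root moves around a face, the shortest-path tree changes by $\tilde O(N)$ subtree moves, computable in $\tilde O(N)$ time. Afterwards, root distances and preorder comparisons in any of these trees take $\tilde O(1)$ time.

**(R2)** (Boneh et al., 2025.) An exact distance oracle with $\tilde O(1)$ query time can be built in $\tilde O(N^{4/3})$ time. Also, fix a face with $k$ vertices, called sites. After $\tilde O(N)$ preprocessing, any additive site weights can be processed in $\tilde O(k)$ time so that the nearest weighted site of any vertex is found in $\tilde O(1)$ time.

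**(R3)** (Chang and Ophelders, 2020.) Given the distances among $k$ terminals on a face, one can construct in $O(k^2)$ time a weighted plane graph of size $O(k^2)$ with the same terminal distances. The terminals lie on its outer face in the same order.

Two equal-sized subsets $S,S'$ of a cyclically ordered set are *weakly separated* if no four elements in cyclic order lie alternately in $S\setminus S'$ and $S'\setminus S$.

**(R4)** (Oh et al., 2015, Theorem 6.6, in terms of strands.) A pairwise weakly separated family of $m$-subsets of $[a]$, with $0<m<a$, extends to such a family $\mathcal M$ with the following representation. There are $a$ oriented simple curves in a disc, called *strands*, joining boundary points and meeting only in transversal double crossings. Each $S\in\mathcal M$ labels one region of the arrangement, which lies to the left of exactly the strands in $S$. At every crossing, two opposite regions are labelled.

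### A.2 Thin Cuts

**Proof of Proposition 1.**

*Step 1: small models.* Let $Z_i$ be the component of $G-C_i$ containing $o$, and call the other components *holes* of $C_i$. If $C_j$ lies in a hole of $C_i$, then so does $G-Z_j$. If neither set lies in a hole of the other, then $G-Z_i$ and $G-Z_j$ are disjoint. The holes therefore form a laminar family, which is found in linear time from the cut vertices after contracting each $C_i$.

Process the holes from the inside out. A hole and its complement are connected, so its attaching edges lie around one face of the hole. Treat their outer ends as distinct terminals, compute their distances by (R1), and replace the hole by the graph of (R3), attached by zero-length edges.

Every original or new vertex is removed at most once, so this takes $\tilde O(n+\sum_ik(C_i)^2)$ time. As $k(C_i)\le3|C_i|$, that is within the bound.

Fix $i$, and write $C=C_i$ and $k=k(C)$. We have obtained a plane graph $H\supseteq C$ of size $O(|C|+k^2)$ that has the same distances on $C$ as $G-Z_i$. Add a vertex $z$ in place of $Z_i$ to form $H^+$. The neighbours of $z$ are the *sites*. The $k$ edges of $H^+$ leaving $C$ are the *boundary edges*. For $x\in X_i$ and $u\in C$,
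$$d(x,u)=\min_s\big(d(x,s)+d_H(s,u)\big).$$

*Step 2: cells.* Fix one uniformly random order of the sites. For a source $x$, colour each $w\in H$ by the first site minimizing $d(x,s)+d_H(s,w)$, and give $z$ its own colour.

By (R2), after $\tilde O(k)$ time per source, colours can be queried in $\tilde O(1)$ time. To apply it, attach pendant copies of the sites and join these into a face by very long edges. Encode the order by infinitesimal site weights that dominate any perturbation of the edges.

Let $T_s$ be the shortest-path tree of $H$ from $s$ given by (R1). Every shortest path from $s$ to a vertex of colour $s$ has colour $s$ throughout. So each nonempty colour class, or *cell*, is a rooted subtree of $T_s$, and its complement in $H^+$ is connected through $z$.

The directed edges leaving a cell, its *exits*, therefore form a simple dual cycle. Consecutive exits share a face, and the cell occupies at most one arc of each facial walk. Given one exit, the next is found by binary search around a face. By planarity, the exits into any one other cell are consecutive.

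*Step 3: runs.* A *run* is a maximal sequence of consecutive exits from a cell $s$ that have both ends in $C$ and enter the same cell $t$.

Each source has $O(k)$ runs. To see this, consider the exit following a run. If it enters a different cell, charge the adjacent pair $(s,t)$; planarity allows $O(k)$ such pairs. Otherwise it is not inside $C$. The face between the two exits then contains a boundary edge and has only the colours $s,t$. There are at most $2k$ such faces, each charged at most twice.

The *key* of a run is $(s,t,\theta)$, where $\theta=d(x,s)-d(x,t)$. If $s$ and $t$ were the only sites, the exits from $s$ into $t$ would form a dual path $\beta$ that depends only on the key. The actual exits from $s$ into $t$ belong to $\beta$, and consecutive ones share a face. Hence they form a subpath of $\beta$.

*Step 4: each edge has few keys.* We claim that a fixed directed edge $uu'$ inside $C$ occurs in runs with $\tilde O(k)$ distinct keys in expectation, over all sources.

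Such an edge has length one. Given $(s,t)$, there are at most three values of $\theta$, because
$$d_H(t,u')-d_H(s,u')\le\theta\le d_H(t,u)-d_H(s,u).$$
So it suffices to count pairs $(s,t)$.

For $x\in V(G)$, let $I_u(x)$ be the set of sites minimizing $d(x,s)+d_H(s,u)$. Let $M$ be the set of sites closer in $H$ to $u'$ than to $u$. Since $G$ is even, these sums all have the same parity. Passing from $u$ to $u'$ changes them by $-1$ on $M$ and by $+1$ elsewhere. Thus either $I_{u'}(x)=I_u(x)\cap M$ or $I_u(x)=I_{u'}(x)\setminus M$. In both cases, for $I=I_u$ or $I=I_{u'}$, the site $s$ is first in $I(x)\setminus M$ and $t$ is first in $I(x)\cap M$.

Fix one of these two functions $I$. For any set $\Sigma$ of sites, we show that the two-element sets $I(x)\cap\Sigma$ are the edges of a planar graph on $\Sigma$. If $s\in I(x)$ and $w$ lies on a shortest path from $x$ to $s$, then $s\in I(w)\subseteq I(x)$. Hence the set $\{w:I(w)\cap\Sigma=\{s\}\}$, together with a new leaf at $s$, is connected. If $I(x)\cap\Sigma=\{s,t\}$, the sets for $s$ and $t$ are joined through vertices $w$ with $I(w)\cap\Sigma=\{s,t\}$. So the graph is a minor of $G$ with leaves attached, and it has at most $3|\Sigma|$ edges.

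Suppose $s$ has rank $a$ among the sites outside $M$, and $t$ has rank $b$ in $M$. Let $\Sigma$ consist of the first $a$ sites outside $M$ and the first $b$ in $M$. Then $I(x)\cap\Sigma=\{s,t\}$. Conditioned on $\Sigma$, the sites of these two ranks are uniform among $ab$ pairs. The expected number of pairs is therefore at most
$$\sum_{a,b\le k}\frac{3(a+b)}{ab}=\tilde O(k).$$
This proves the claim, by backward analysis in the style of Clarkson and Shor (1989).

*Step 5: finding the runs.* For each key, store the discovered subpaths of $\beta$ in concatenable search trees, with a dictionary of their edges.

To trace a run from a known exit, binary search its stored subpath for the last edge that is still an exit from $s$ into $t$. This is valid by Step 3. Then compute the next exit. If it continues the run, store the new link and repeat. If it starts another run, trace that run. If it is not inside $C$, stop. Each round takes $\tilde O(1)$ time and either ends a run or stores a new link. By Step 4, there are $\tilde O(k|C|)$ links in total.

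Every cell has an exit into $z$. So it suffices to start tracing at the exits inside $C$ whose predecessor is not inside $C$. Such an exit lies on a maximal facial subwalk inside $C$ that is delimited by boundary edges, and exactly one end of this subwalk has colour $s$.

There are $O(k)$ such subwalks. When the two ends have different colours, each colour occupies an interval, so binary searches list all colour changes. There are $O(k)$ changes in total, since the incidence graph between cells and these faces is planar. Tracing all sources thus takes $\tilde O(k(|X_i|+|C|))$ time.

*Step 6: the network.* Walking around $T_s$ visits every corner at a vertex of $H$ once. Call this cyclic order the *contour* of $T_s$. Corners can be compared by (R1), after placing a leaf in each. Represent every $u\in C$ by one of its corners. For each $s$, build a segment tree over $C$ in contour order, with an arc of length $d_H(s,u)$ from leaf $u$ to output $u$.

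The contour of the cell's own subtree follows that of $T_s$ except at exits. So the corners of the cell between two consecutive exits form an interval of the contour of $T_s$, determined by $s$ and the two exits.

Give each stored link a node pointing to the $O(\log n)$ segment-tree nodes that partition its interval. After all sources have been traced, build a segment tree over the links of each stored subpath. The intervals between the exits of any run are now represented by $O(\log n)$ nodes.

To cover the rest of the cell, cut its contour at all exits and boundary edges. Each resulting stretch is an interval of the contour of $T_s$, and lies inside or outside $C$. An uncovered stretch inside $C$ starts after a run or a boundary edge, and ends before a run or a boundary edge. There are $O(k)$ such starts and ends over all cells. Sort them, discard starts lying between the first and last exit of a run, and match each remaining start with the next end.

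This partitions $C$ among $\tilde O(k)$ nodes for each source $x$. Join input $x$ to each of them by an arc of length $d(x,s)$, where $s$ is the node's site. All remaining arcs have length zero. ∎

**Proof of Corollary 1.** (a) Fix any vertex $o$, and order the sets by their hop distance from $o$. Each set lies in the component of $o$ after any later set is deleted. Apply Proposition 1 to all sets but the first, with the earlier sets as sources, and add the reversed networks.

(b) Split each $U_i$ into components. Recursively split each component $C$ into components of size at most $2|C|/3$ by deleting $O(\sqrt{|C|})$ edges, using planar separators and bounded degree. Resolve pairs in sibling components as in (a), with one call to Proposition 1 per depth. Singletons need one arc.

A boundary edge is charged the size of the parent set at each later depth, and these sizes decrease geometrically. So an edge leaving $U_i$ costs $\tilde O(|U_i|)$, and an edge deleted from $C$ costs $\tilde O(|C|)$. Summing gives the bound. ∎

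### A.3 Short Cycles

A *pattern* is an integer function on $\mathbb Z_K$ that steps by $\pm1$ across each of the $K$ *gaps* between neighbouring positions. Up to an additive constant, we identify it with its set of upward gaps.

Two patterns $p,p'$ are weakly separated exactly when every superlevel set of $p-p'$ is an arc. In that case their Hamming distance is $\max(p-p')-\min(p-p')$.

In Proposition 2, subdivide the two facial walks into unit edges. By evenness, the *rows* $p_u(i)=d_A(u,s_i)$ for $u\in T_A$ and the *columns* $q_v(i)=d_B(s_i,v)$ for $v\in T_B$ are patterns.

The rows are pairwise weakly separated, by the argument of Li and Parter (2019). Otherwise, for some $\tau$, four positions would alternate between $p_u-p_{u'}>\tau$ and $p_u-p_{u'}<\tau$. Some shortest path from $u'$ to a position of the first kind would meet a shortest path from $u$ to one of the second kind. At a common vertex $w$, the value $d_A(u,w)-d_A(u',w)$ would be both above and below $\tau$.

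The columns are weakly separated in the same way. Both families have Hamming diameter at most $2\Delta$, and neighbours in either tree differ in at most two gaps.

**Lemma 2.** A weakly separated family on $a$ elements with Hamming diameter at most $h$ has at most $1+a(h+1)$ members.

*Proof.* We follow the trie argument of Fredslund-Hansen et al. (2026). Write the sets as binary strings. Their number is one more than the number of prefixes that extend by both bits.

Suppose two distinct such prefixes have the same length $i$ and the same number of ones. The difference of their running counts is, say, positive at some earlier position. Extend them so that it is positive at $i+1$ too. It vanishes at $0$, $i$ and $a$, so its positive set is not an arc, a contradiction. For each length, the number of ones takes at most $h+1$ values. ∎

For a set $Q$ of columns, a gap is *active* if the columns do not all step the same way across it. Let a move from position $i$ to a neighbour $i'$ cost $\max_{q\in Q}(q(i)-q(i'))$. No closed walk has negative cost. The *reduction* of a row $p$ is
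$$\hat p(j)=\min\{p(i)+\text{cost of a walk from }i\text{ to }j\},$$
where the minimum is over all $i$ and all walks.

**Lemma 3.** The reduction $\hat p$ is a pattern, and at inactive gaps it steps opposite to the columns. For each $q\in Q$ we have $\min(\hat p+q)=\min(p+q)$. Reduction preserves weak separation and does not increase Hamming distances.

*Proof.* Along any move, $\hat p$ grows by at most the cost. Apply this in both directions across a gap, and note that $\hat p\equiv p\pmod 2$. This gives the first claim.

A walk from $i$ to $j$ costs at least $q(i)-q(j)$, and $\hat p\le p$. This gives the second.

Suppose $\hat p(j)-\hat p'(j)>\tau$, with $\tau\notin\mathbb Z$. Along an optimal walk for $\hat p'(j)$, the function $\hat p'$ grows by exactly the cost, so $\hat p-\hat p'>\tau$ on the whole walk. At its start, $p-p'>\tau$ as well. Thus every maximal arc where $\hat p-\hat p'>\tau$ contains a position where $p-p'>\tau$, and likewise with both inequalities reversed. Any alternation for $\hat p,\hat p'$ would give one for $p,p'$.

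Finally, reduction is monotone and commutes with adding constants. So it does not increase $\max(p-p')-\min(p-p')$. ∎

By Lemmas 2 and 3, if $Q$ has $a$ active gaps, the number of distinct reduced rows is
$$O(1+a\min(a,\Delta)).\tag{3}$$
This remains true after repeated reductions to smaller and smaller column sets. We next divide the columns so that few gaps stay active.

**Lemma 4.** Let $Q$ be a set of at least two column patterns, with $a$ active gaps and Hamming diameter at most $h$. Let $h'=h/\gamma$ with $\gamma\ge1$. Sample each gap independently with probability $\alpha=\min(1,c\log n/h')$, for a large constant $c$. Partition $Q$ into classes $Q_1,\dots,Q_N$ according to their *traces* on the sample, and let $Q_i$ have $a_i$ active gaps.

(a) W.h.p., every class has diameter at most $h'$.

(b) $\mathbb E\sum_ia_i=\tilde O(a\gamma)$ and $h\,\mathbb E[N-1]=\tilde O(a\gamma^2)$.

(c) For a suitable constant $c'$, call $Q_i$ *heavy* if $a_i\ge c'\sqrt{ah'}$, and *light* otherwise. W.h.p., the sum of $a_i$ over heavy classes is $\tilde O(a)$.

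*Proof.* Part (a) is a union bound.

For (b), restrict to the active gaps and take $\mathcal M$ and its strands from (R4). Lemma 2 gives $|\mathcal M|=O(a^2)$, and $h\ge2$. So w.h.p. any two members at distance above $h$ differ in at least three sampled gaps.

If the sample is empty, then $N=1$. Otherwise each $q\in Q$ lies in a region of the arrangement of sampled strands, and this region determines its trace. The region has a corner at an endpoint of a sampled strand or at a crossing of two. Endpoints account for $O(\alpha a)$ traces in expectation.

At a crossing, let $S,S'$ be the two opposite labels. They differ exactly in the two crossing strands, and they agree with $q$ on every other sampled gap. Hence both are within distance $2h+2$ of a fixed member of $Q$.

By Lemma 2 there are $O(ah)$ labels that near. Opposite labels form a planar graph, so there are $O(ah)$ candidate pairs $\{S,S'\}$. Each has both strands sampled with probability $\alpha^2$ and accounts for at most four traces. Therefore
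$$\mathbb E[N-1]=O(\alpha a+\alpha^2ah)=\tilde O(\alpha a\gamma).$$
Since $\alpha h=\tilde O(\gamma)$, the second bound in (b) follows.

For the first bound we use an argument of Haussler (1995). Let $m_e$ count the classes in which gap $e$ is active when $e$ is removed from the sample. Then $\sum_ia_i\le\sum_em_e$, and $m_e$ is independent of whether $e$ is sampled. If it is sampled, $m_e$ counts the pairs of traces that differ only at $e$. Any $N$ vertices of a hypercube span at most $N\log_2N$ edges. So
$$\alpha\,\mathbb E\sum_em_e=O(\log n)\,\mathbb E[N-1],$$
as required.

For (c), first observe that w.h.p. nested traces differ in size by less than some $L=O(\log n)$. Indeed, $|S\setminus S'|=|S'\setminus S|$ for $S,S'\in Q$. W.h.p., either both differences are hit by the sample or both receive $O(\log n)$ sampled gaps. Group the classes by trace size modulo $L$. Within a group, no two traces are nested.

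Choose a representative $S_i$ of each class, and let $Z_i$ be the set of its active gaps, each tagged with its bit in $S_i$. We claim that $|Z_1\cap Z_2|=O(h')$ for any two classes $Q_1,Q_2$ in one group. If $h'<1$, both sets are empty by (a), so assume $h'\ge1$.

There are sampled gaps $x,y$ such that $x$ lies in all sets of $Q_1$ and none of $Q_2$, and $y$ does the reverse. Let $Z$ be the common active gaps on one arc between $x$ and $y$ that are absent from both representatives. For $e\in Z$, choose $S_1^e\in Q_1$ and $S_2^e\in Q_2$ containing $e$. Each contains at most $h'$ elements of $Z$.

If $|Z|>4h'+1$, counting gives distinct $e,e'\in Z$ with $e'\notin S_1^e\cup S_2^e$ and $e\notin S_1^{e'}\cup S_2^{e'}$. Name them so that the order along the arc is $x,e,e',y$. These four gaps violate weak separation of $S_1^{e'}$ and $S_2^e$. The other arc is symmetric, and the other bit follows by taking complements. This proves the claim.

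Let a group have $m$ heavy classes with total $\sigma=\sum a_i$. The sets $Z_i$ lie in a universe of size $2a$, so Cauchy–Schwarz gives
$$\sigma^2\le2a\big(\sigma+O(m^2h')\big).$$
As $m\le\sigma/(c'\sqrt{ah'})$, a large $c'$ gives $\sigma\le4a$. Sum over the $L$ groups. ∎

**Proof of Proposition 2.**

*The hierarchy.* Let $\gamma=n^\eta$ for a small constant $\eta$, and let $h_t=2\Delta/\gamma^t$. Apply Lemma 4 repeatedly to the distinct column patterns, with a fresh sample in each round. After $t$ rounds the classes have diameter at most $h_t$. After $O(1/\eta)$ rounds they are singletons.

Fix a history of $t$ rounds, each heavy or light, with $s$ light rounds. By Lemma 4, the classes with this history have $\tilde O(K\gamma^s)$ active gaps in total, in expectation.

For a single class, consider the ratio $b=a/h_t$, which starts at most $K$. After a heavy round it is at most $\gamma b$, and after a light round it is at most $c'\sqrt{\gamma b}$. By induction, $b=O(\gamma^{t-s+1}K^{2^{-s}})$. That is,
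$$a=O\big(\Delta\gamma^{1-s}K^{2^{-s}}\big).$$
So these classes satisfy
$$\mathbb E\sum a\min(a,\Delta)=\tilde O\big(K\Delta\min(\gamma^s,\gamma K^{2^{-s}})\big)=\tilde O\big(K\Delta\,n^{\eta(\log_2(1/\eta)+2)}\big).\tag{4}$$
For the last step, use the first term of the minimum if $s\le\log_2(1/\eta)$, and the second otherwise. There are $O(1)$ histories.

Make the hierarchy binary by placing a balanced tree above the children $Q_1,\dots,Q_N$ of each class. A gap that is active in a union of children is active in one of these children $Q_i$, or lies in its difference $S_i\triangle S_1$. At each depth of the balanced tree, the active counts therefore total at most $\sum_ia_i+h(N-1)$, which is $\tilde O(a\gamma^2)$ in expectation. Each count is at most $a$.

By (4), the bound (3) summed over the whole binary hierarchy is $\tilde O(n+n^\varepsilon K\Delta)$, once $\eta$ is small enough.

*The network.* Create a node for each set $Q$ of the hierarchy and each distinct reduced row at $Q$, normalized to vanish at position $0$. Join it to its reductions at the two children of $Q$, using the normalizing constants as arc lengths. Join input $u$ in the same way to the reduction of $p_u$ at the root.

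At a leaf, $\hat p+q_v$ is constant for each $v$ having that column pattern. Use this constant as the length of an arc to output $v$. Every pair now has exactly one path, and Lemma 3 shows that its length is (2).

*Computing the patterns.* Along an edge of $T_A$, the row changes by a constant plus $2\cdot\mathbf 1_I$ for an arc $I$. To find these arcs, run (R1). Each subtree move adds a constant to the distances in a subtree. An Euler-tour tree with subtree additions can therefore accumulate $\sum_ip_u(i)$ and $\sum_ii\,p_u(i)$ for all $u$. Together with $p_u(0)$, these sums determine each $I$. Do the same for $T_B$.

Store the patterns in persistent trees of fingerprints, as in Mozes et al. (2022). Fingerprints of traces give the classes in $\tilde O(n)$ time per round. Active sets are computed bottom-up: unite those of the two children, and add the gaps where their representatives differ.

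*Computing the reductions.* At each set $Q$, keep a spanning tree on its distinct reduced rows in which neighbours differ in two gaps. If $Q$ has $a$ active gaps, add a fixed column $q_0\in Q$ to the rows and subtract it from the columns. All functions are then constant across inactive gaps, so we can work on a cycle with $a$ positions.

To reduce to a child of $Q$, traverse the spanning tree. Any value $\hat p(j)$ is given by $O(1)$ range-minimum queries on $p$ shifted by prefix sums of the costs. Segment trees maintain these under an update $p'=p+2\cdot\mathbf 1_I$.

The difference $\hat p'-\hat p$ takes values in $\{0,2\}$. For $j\in I$, it is zero exactly when some optimal walk for $\hat p(j)$ starts outside $I$. Equivalently, for one of the two positions $e$ bordering $I$, the value at $e$ is unchanged and $\hat p(j)-\hat p(e)$ equals the cost of moving from $e$ to $j$ through $I$. For each $e$, this condition holds on an initial stretch of $I$, which binary search finds. Positions outside $I$ are symmetric, with $p$ and $p'$ exchanged.

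So each update gives the at most two changed gaps of $\hat p$ in $\tilde O(1)$ time. Merge equal reductions by fingerprints, and keep a spanning tree of the result. The time at $Q$ is the bound (3), up to logarithmic factors. ∎

**Proof of Corollary 2.** It suffices to write $d(u,v)$ in the form (2).

(i) Let $A$ and $B$ be the closed sides of $\Gamma$. Its vertices are covered by two disjoint shortest paths $P,P'$ contained in $\Gamma$. Take a shortest path from $u$ to $v$, and suppose it meets $P$ first. Reroute it along $P$ between its first and last visits. Then do the same with $P'$ on the remainder.

The portion between $P$ and $P'$, if there is one, lies entirely in $A$ or entirely in $B$. So the whole path is a path in $A$ followed by a path in $B$.

(ii) If a tree is a single vertex, use direct arcs. Otherwise, cut the graph open along both trees, creating faces $F_A$ and $F_B$. The cycle $\Gamma$ lifts to an edge set of length $K$ that separates these faces. Compute a shortest separating cycle $\Gamma'$ in $\tilde O(n)$ time (Reif, 1983). Its length is at most $K$.

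Both closed sides of $\Gamma'$ preserve distances of the cut-open graph. Indeed, an excursion into one side splits that side into two discs, and one of them avoids the special face. The excursion is no shorter than the arc of $\Gamma'$ on that disc, since otherwise exchanging them would shorten $\Gamma'$.

Reglue $F_A$ and $F_B$ in their respective sides to obtain $A$ and $B$. Both map to the original graph preserving lengths, so (2) is at least $d(u,v)$.

Let $D=d(T_A,T_B)>\Delta$. A shortest path from $u$ to $v$ cannot visit $T_A$ after $T_B$, because $3D>D+2\Delta$. It thus consists of paths from $T_A$ to $T_A$, one path from $T_A$ to $T_B$, and paths from $T_B$ to $T_B$, each of which lifts to the cut-open graph. Split the middle path at a vertex of $\Gamma'$, and move every portion into the appropriate side without increasing its length. This proves (2). If $\Gamma'$ has length zero, one intermediate node is already a network. ∎

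### A.4 The Adaptive Decomposition

**Proof of Lemma 1.** Take a spanning forest of the skeleton, and attach all other vertices by a shortest-path forest from the skeleton. Join the $O(1)$ components by original edges to get a spanning tree $T$.

Every path of $T$ has length $O(W^2)$, and its vertices are covered by $O(1)$ shortest paths. The same holds for every fundamental cycle. For a one-vertex skeleton, $T$ is a shortest-path tree.

Assign each vertex of $U$ to an incident face. Weight each face by $1/(W\delta)$ per assigned vertex, plus $1/\delta$ per unit of skeleton length on its boundary. The dual tree of the edges outside $T$ has degree at most three. By standard tree partitioning (Frederickson, 1997), it splits into $O(1+|U|/(W\delta)+L/\delta)$ subtrees, each with weight at most one and at most three leaving edges. These subtrees define the pieces.

(a) Cutting along $T$ turns the sphere into a triangulated polygon. The faces of a piece form a subpolygon, bounded by at most three diagonals and at most three intervals of the contour of $T$. Each interval traverses a subtree of $T$ with skeleton length at most $\delta$.

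Truncate the $O(1)$ components of the forest at distance $O(\delta)$ from the skeleton, so that they still contain $U$. Their intersections with the traversed subtrees are the chunks. Each is a tree of diameter $O(\delta)$.

(b), (c) The faces of two different pieces are separated by the fundamental cycle of a diagonal bounding the first. Their chunks lie on opposite closed sides of this cycle, and any edge between the pieces has an end on it. ∎

**Proof of Theorem 1.**

*Correctness.* The four classes partition $X\times Y$, and each is resolved or passed on without overlap. In class 1, a wall and its blocks form a connected set avoiding all free clusters, so Proposition 1 applies.

Tasks that are whole clusters clearly satisfy the invariants. For the other tasks, (I1) is Lemma 1(a). For (I2), an edge leaving $X\cap b\cap R$ does one of three things:

- it leaves $X$, and the old invariant applies;
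- it leaves $b$, so it is cut at level $j+1$;
- it joins two pieces, so it touches a new wall.

The same argument covers $Y$ and class 2. The constants grow with the level, but there are only $J$ levels.

*Number of tasks.* Walls are shortest paths, so any ball of radius $O(\delta)$ meets $O(1)$ blocks. Hence each block is close to $O(1)$ blocks, and each piece meets $O(1)$ blocks. It follows that each vertex belongs to $O(1)$ tasks per level. Classes 3 and 4 create $O(g)$ pieces and tasks per parent.

Give a task created as a whole cluster $C$ the weight $|C|$, and give any other level-$j$ task the weight $W\Delta_j$. Only tasks of the second kind have pinned clusters. The total weight of the children of a task is therefore at most a constant times its own.

So each level has weight $O(n)$. All weights are at least $W^2$, so there are $O(W)$ tasks. The same count shows that level $j$ creates $O(n/(W\delta))$ pieces, where $\delta=\Delta_{j+1}$.

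*Time.* The oracle, the pairs in different level-0 clusters, and the $\tilde O(n)$ overheads per task and per piece cost $\tilde O(nW)$. The remaining costs per level are as follows.

- **Class 1.** The free clusters of all tasks have $\tilde O(n/\delta)$ boundary edges in total. Each is charged $\tilde O(|U|)=\tilde O(gW\delta)$, giving $\tilde O(gnW)$.
- **Short cycles.** Each piece takes part in $O(g)$ calls to Corollary 2. Since $n\le W^2\delta$, a call costs $\tilde O(n^\varepsilon W^2\delta)$. The total is $\tilde O(gn^{1+\varepsilon}W)$.
- **Corollary 1(b).** It is called once per task and once at the top, on sets of size at most $W^2$ and total size $O(n)$. These sets have $\tilde O(W^2)$ cut boundary edges in total. By (I1) and (I2), each level-$J$ task has $\tilde O(W)$ further boundary edges along its walls. The total cost is $\tilde O(W^4)$.

Choosing $J$ large and rescaling $\varepsilon$ gives the time bound, and hence the size bound.

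Finally, restrict to the original vertices and delete nodes that lie on no input–output path. Let $\phi(w)$ be the shortest distance from node $w$ to an output, and add $\phi(w')-\phi(w)$ to the length of each arc $ww'$. Path lengths are unchanged, since $\phi$ vanishes on inputs and outputs. Each new arc length is a nonnegative difference of two doubled distances. Halving gives nonnegative integers. ∎

### A.5 Lower Bounds

**Proof of Theorem 2.** We adapt the grids of Gavoille et al. (2004) and Abboud and Dahlgaard (2016). Given $m\in\{0,1,2\}^{k\times k}$, take the grid of points $(r,c)$ with $0\le r\le k$ and $1\le c\le k+1$, and let $\Lambda=4k$.

- Horizontal edges have length $\Lambda$.
- Vertical edges in column $c$ have length $\Lambda+5c$.
- A diagonal from $(i-1,j)$ to $(i,j+1)$ has length $2\Lambda+5j-m_{ij}$.

We claim that the distance between the terminals $a_i=(i,k+1)$ and $b_j=(0,j)$ is
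$$D_{ij}=\Lambda(i+k+1-j)+5ij-m_{ij}.$$
This is attained by descending column $j$, taking the diagonal into row $i$, and moving right.

Any monotone path saves at most $2$ in column $j$, and pays at least $3$ extra for each descent from a later column. A nonmonotone path with leftmost column $j-h$ pays at least $2\Lambda\max(h,1)$ for its detour, and saves at most $k(5h+2)$. So neither kind does better.

Take a second, mirrored grid with distances $D'_{ij}$. Join corresponding terminals by *rungs* of length $L=\Theta(k^2)$, where $L$ is a multiple of $4$, at least $8k^2$, and at least twice either grid diameter. After subdivision, this is an unweighted planar graph with $n=\Theta(k^3)$ vertices.

Let $u_{i,t}$ and $v_{j,t'}$ lie on the rungs of $a_i$ and $b_j$, at distances $t,t'\in[L/4,3L/4]$ from the first grid. A path between them that traverses another rung has length at least $3L/2$. Hence
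$$d(u_{i,t},v_{j,t'})=\min\big(t+t'+D_{ij},\ 2L-t-t'+D'_{ij}\big).\tag{5}$$

(a) Use the same random zero-one matrix $m$ in both grids. Then (5) equals $L+D_{ij}-|t+t'-L|$.

Call a matrix *additive* if its entries are a row term plus a column term. Since $k^{2h}2^{-(h-1)^2}<1$ for some $h=O(\log k)$, we can fix $m$ so that no $h\times h$ submatrix of $D$ is additive modulo $2$.

Restrict a PFI to the inputs $u_{i,t}$ and outputs $v_{j,t'}$. The distances between the inputs that reach a given node and the outputs it reaches are additive. Modulo $2$, the term $|t+t'-L|$ is additive too. So every node is reached from fewer than $h$ rungs or reaches fewer than $h$ rungs.

Charge each pair $(u_{i,t},v_{j,L-t})$ to the first arc of its path whose head reaches fewer than $h$ rungs. The tail of this arc is reached from fewer than $h$ rungs, so the arc is charged by fewer than $h^2$ index pairs $(i,j)$. For each index pair it is charged at most once, since two values of $t$ would give a nonadditive $2\times2$ submatrix. There are thus at least $k^2L/(2h^2)=\Omega(n^{4/3}/\log^2n)$ arcs.

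(b) Let $M$ be a $k\times k$ and $P$ a $k\times k^2$ zero-one matrix. Use $m=0$ in the first grid and $m=2M$ in the second. The second difference of (5) in $t$ is $-2$ when $t+t'=L-M_{ij}$, and zero otherwise.

Put $t_l=L/4+2l$ for $1\le l\le k^2$. Whenever $P_{il}=1$, add the values $1,-2,1$ to the field $x$ at $u_{i,t_l-1},u_{i,t_l},u_{i,t_l+1}$. For $f(d)=d$, the integral at $v_{j,L-1-t_l}$ is
$$-2\sum_iM_{ij}P_{il}.$$
So one integration gives $M^\top P$.

Summing these values over the edges $(j,l)$ of a third bipartite graph counts triangles. This sum is $\sum_{u,v}x_ux'_vd(u,v)$ for a zero-one field $x'$. Split $x$ into its positive and negative parts, and represent each field by attaching that many leaves to each vertex. Inclusion–exclusion over the presence of the two sets of leaves recovers the sum from $O(1)$ Wiener indices. ∎

### A.6 Arbitrary Kernels

**Proof of Theorem 3.** Work in the normalized graph, with $f$ rescaled accordingly, and let $\rho=\lceil n^{7/12}\rceil$. Let $f_0$ be the periodic extension of the restriction of $f$ to $\{0,\dots,\rho\}$. By the discrete Fourier transform, $f_0$ is a sum of $\rho+1$ exponentials. Theorem 1 integrates it in $O(n^{23/12+\varepsilon})$ time.

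It remains to integrate $f-f_0$, which vanishes at distances up to $\rho$. Take nested clusterings whose diameter bounds decrease from $O(n)$ to $\rho$ in $O(1)$ levels, by a factor $g\le n^{\varepsilon/2}$ each time. Only pairs separated at some level contribute.

Fix a level with parent diameter $\Delta$. Its children have $k=\tilde O(gn/\Delta)=\tilde O(n^{5/12})$ boundary edges in total. For each child $C$, run the proof of Proposition 1 with its earlier siblings as sources, as in Corollary 1(a).

We represent the runs differently, using an observation of Zheng and Prigan (2026). Consider a run from cell $s$ into cell $t$, and the interval of the contour of $T_s$ between its first and last exit. A vertex in this interval belongs to the cell exactly when $s$ beats $t$ there. Indeed, every other vertex of the interval descends in $T_s$ from a vertex of colour $t$, so $t$ beats $s$ there too.

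For each pair $(s,t)$, build a two-dimensional range tree on $C$. Its coordinates are the contour position and $d_H(s,u)-d_H(t,u)$. Each source now partitions $C$ into $\tilde O(k(C))$ canonical sets, and all canonical sets of the level have total size $\tilde O(k^2n)$. On a set used by source $x$,
$$d(x,u)=d(x,s)+d_H(s,u),$$
and both terms are at most $\Delta$.

Evaluate sets of size at most $\sqrt n$ directly, at total cost $\tilde O(kn^{3/2})$. There are $\tilde O(k^2\sqrt n)$ larger sets. For each of them, aggregate the field by the value of the first term. One Hankel product of order $\Delta+1$, computed by FFT, then gives its contribution. The reverse direction is the transposed computation.

The larger sets cost $\tilde O(nk+k^2\sqrt n\,\Delta)=\tilde O(gkn^{3/2})$. Both costs are $O(n^{23/12+\varepsilon})$. ∎
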